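# Deterministic Identification Over Diffusion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic identification (DI) is considered for the continuous-time diffusion channel of molecular communication. Molecules are released as a Poisson process of controlled intensity, under an average and an optional peak constraint. They move through a three-dimensional fluid with a compact smooth boundary, and are counted by an absorbing receiver with positive dark current. It is established that the code size scales as $e^{RT(\ln T)^3}$, where $T$ is the duration, and that the DI capacity in this scale is exactly $D/(12\pi\ell^2)$. Here, $D$ is the diffusion coefficient and $\ell$ is the length of the shortest path from the transmitter to the receiver through the fluid. For several transmitters and receivers, the scale is the same and the capacity is bounded above by a formula in terms of minimum-length matchings. This bound is attained under a uniqueness condition on the matchings. Under the same condition, a strong converse holds, and the optimal code size is determined to first order for every subexponentially small error level.

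## I. Introduction

In the identification problem of Ahlswede and Dueck [1], the receiver picks one message and only has to decide whether that message was sent. This suits event-triggered tasks in molecular communication (MC), where a nano-device waits for one command. Since such devices can hardly randomize their encoding, deterministic identification (DI) is of particular interest.

Salariseddigh, Pereg, Boche, Deppe, and Schober [2] studied DI for MC. In the system that they describe, a transmitter releases a Poisson number of molecules, the molecules diffuse according to Fick's law, and a receiver absorbs and counts them. They model this system by a discrete-time Poisson channel (DTPC), show that the code size for $n$ slots scales as $2^{(n\log n)R}$, and bound the capacity between $\frac14$ and $\frac32$. The value is now known to be $\frac12$ [3].

This answer contains no physical parameter. It is the same for a near and a distant receiver, and for fast and slow molecules. The reason is that the DTPC fixes the slot length and ignores molecules that arrive late. It therefore leaves open how many messages the physical system can identify in a given time.

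In this work, we answer that question for the continuous-time channel, with its full memory. For one transmitter and one receiver, under the assumptions of Section II, the largest code size $M^*$ in time $T$ satisfies

$$
\ln M^*=\Big(\frac{D}{12\pi\ell^2}+o(1)\Big)\,T(\ln T)^3 .
$$

Thus, the scale is larger than that of the DTPC, and the capacity is a physical quantity. Obstacles and container walls enter only through the shortest path length $\ell$. The flow, the degradation rate, the power constraints, and the positive dark current do not enter at all. For arrays whose optimal matchings have no ties, $\ell^{-2}$ is replaced by $\sum_k\ell_k^{-2}$, where $\ell_1+\dots+\ell_k$ is the least total length of a matching of $k$ transmitters to $k$ receivers.

The intuition is as follows. Two codewords must differ by about a constant in total energy at the receiver, so amplitudes can be resolved to about $T^{-1/2}$. Diffusion attenuates the frequency $\omega$ by roughly $e^{-\ell\sqrt{\omega/2D}}$. Hence, a bandwidth of order $(\ln T)^2$ is usable, and each degree of freedom carries order $\ln T$ nats.

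The proof has to overcome three difficulties. First, the transfer function of a general geometry has no formula and may have zeros. We determine its decay on average, by combining a weighted energy estimate, a path estimate, and subharmonicity. Second, distant codewords need not form a DI code. We expurgate a packing so that a few linear tests identify each remaining codeword. Third, the eigenmodes of an array vary with frequency. Our converse avoids them through a cut-set argument, where the cut solves the dual of the assignment problem.

Section II defines the channel and the codes, and Section III reviews earlier work. Section IV states and proves the results. Section V concludes.

## II. Definitions

### A. Molecular Transmission and Reception

The fluid occupies a connected open set $\mathcal O\subset\mathbb R^3$, which may be unbounded. Its boundary is a compact smooth surface, with $\mathcal O$ on one side. Among the boundary components, $\Gamma_1,\dots,\Gamma_p$ are *receivers* and the others are *walls*. The transmitters are points $z_1,\dots,z_q\in\mathcal O$, where $p,q\ge1$.

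Released molecules move independently according to

$$
dZ_t=b(Z_t)\,dt+\sqrt{2D}\,dB_t , \tag{1}
$$

where $B$ is a standard Brownian motion. A molecule is reflected normally at the walls, is degraded at rate $\kappa(Z_t)$, and is absorbed when it first hits a receiver. The flow $b$ and the rate $\kappa\ge0$ are smooth and bounded on $\mathbb R^3$.

Let $h_{rj}(dt)$ be the probability that a molecule released from $z_j$ at time $0$ is absorbed by $\Gamma_r$ during $dt$. The $p\times q$ *transfer matrix* is

$$
H_{rj}(s)=\int_0^\infty e^{-st}\,h_{rj}(dt),\qquad \operatorname{Re}s\ge0 .
$$

By Lemma 3 below, $H_{rj}(i\omega)$ decays faster than every power of $\omega$. Hence, $h_{rj}$ has a smooth density $h_{rj}(t)$ on $\mathbb R$ that vanishes for $t\le 0$, with a bounded and square-integrable derivative.

### B. Notation

Logarithms are natural, and $x^+=\max(x,0)$. The norm of $L^2(\mathbb R)$ is $\|\cdot\|$, and that of $L^2[0,T]$ is $\|\cdot\|_T$. Inner products and vector-valued functions are treated likewise. The Fourier transform is $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. A *$\delta$-net* of a set is a collection of points such that every element is within distance $\delta$ of one of them. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the channel and on fixed auxiliary parameters, but not on $T$.

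### C. Diffusion Channel

The channel $\mathcal W$ is used during $[0,T]$, and the fluid is initially empty. Transmitter $j$ releases molecules as a Poisson process of intensity $x_j(t)$, independently of the others, subject to

$$
0\le x_j(t)\le P_{\max},\qquad \frac1T\int_0^Tx_j(t)\,dt\le P_{\rm ave}. \tag{2}
$$

Here, $0<P_{\rm ave}<\infty$ and $0<P_{\max}\le\infty$. Each receiver also has a dark current $\lambda>0$. By the marking and mapping theorems [4], the arrival times at the receivers are independent Poisson processes $Y_1,\dots,Y_p$ with intensities

$$
v_r(t)=\lambda+\sum_{j=1}^q(h_{rj}*x_j)(t),\qquad 0\le t\le T .
$$

We write $\mathbf v=\lambda\mathbf 1+h*\mathbf x$, and denote the law of $\mathbf Y=(Y_1,\dots,Y_p)$ by $W(\cdot|\mathbf x)$. One encoder controls all transmitters, and one decoder observes all receivers.

Let $d_{rj}\in(0,\infty)$ be the infimum of the lengths of paths from $z_j$ to $\Gamma_r$ that lie in $\mathcal O$, except for the endpoint. Let $K=\min(p,q)$. A *$k$-matching* pairs $k$ distinct transmitters with $k$ distinct receivers, and its length is the sum of the corresponding $d_{rj}$. Denote the least length of a $k$-matching by $d^{(k)}$, with $d^{(0)}=0$, and set

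$$
\ell_k=d^{(k)}-d^{(k-1)},\qquad k=1,\dots,K .
$$

Then, $\min_{r,j}d_{rj}=\ell_1\le\dots\le\ell_K$. Indeed, the symmetric difference of an optimal $(k-1)$-matching and an optimal $(k+1)$-matching has a component that is an alternating path with one more edge from the latter. Exchanging its edges gives two $k$-matchings, so $2d^{(k)}\le d^{(k-1)}+d^{(k+1)}$.

*Definition 1.* The channel is *tie-free* if, for each $1\le k\le K$, there are $k$ transmitters and $k$ receivers between which exactly one $k$-matching has length $d^{(k)}$.

The condition for $k=1$ always holds. In particular, every channel with a single transmitter or a single receiver is tie-free.

### D. Coding for the Diffusion Channel

*Definition 2 (Diffusion DI code).* An $(M,T,\lambda_1,\lambda_2)$ DI code consists of codewords $\mathbf x_1,\dots,\mathbf x_M$ that satisfy (2), and measurable decoding sets $\mathcal D_1,\dots,\mathcal D_M$, such that for all $m$ and all $m'\ne m$,

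$$
P_{e,1}(m)=1-W(\mathcal D_m|\mathbf x_m)\le\lambda_1,\qquad P_{e,2}(m',m)=W(\mathcal D_m|\mathbf x_{m'})\le\lambda_2 .
$$

The largest such $M$ is denoted by $M^*(T,\lambda_1,\lambda_2)$. A rate $R$ is *achievable* if $M^*(T,\lambda_1,\lambda_2)\ge e^{RT(\ln T)^3}$ for every $\lambda_1,\lambda_2>0$ and all sufficiently large $T$. The DI capacity $\mathbb C_{DI}(\mathcal W)$ is the supremum of the achievable rates.

## III. Previous Contributions

### A. Identification in Discrete Time

Following [2], Colomer, Deppe, Boche, and Winter [5] bounded the DI capacity of memoryless channels with finite output in terms of a Minkowski dimension. For the Gaussian channel, galaxy codes [6] raised the lower bound from $\frac14$ to $\frac38$. A layered construction with projection tests then gave the capacity $\frac12$, for the Gaussian channel [7] and for the Bernoulli and Poisson channels [3]. Those two works also obtain the rate-reliability tradeoff to first order for small exponents. The capacity remains $\frac12$ for Gaussian noise with memory [8].

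The closest works on MC are the following. The DTPC with a growing number of inter-symbol interference taps is studied in [9], with an improved upper bound in [10]. Zhao, Miszewski, Deppe, and Pierobon [11] derive a slotted model without interference from the one-dimensional diffusion equation, and prove the lower bound $\frac14$. They list interference and a converse as open problems. All of these results are in the scale $2^{(n\log n)R}$. We are not aware of an earlier determination of the scale or the DI capacity of the continuous-time diffusion channel.

### B. Origins of the Methods

Gaussian channels with attenuation $e^{-c\sqrt\omega}$ are classical models of cables [12], and water-filling on such a spectrum gives a rate that is cubic in the logarithm of the signal-to-noise ratio. The role of shortest paths in diffusion goes back to Varadhan [13], and our energy estimate follows Agmon's method [14]. The relation between singular values and optimal assignments is known in max-plus algebra [15].

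As in [2], we start from a saturated packing of a cube. The idea of testing along directions from a hierarchy of centers is taken from [3], [6], [7]. We find such centers within a given packing by ball growing [16], in the spirit of metric Ramsey theory [17]. The converse uses Landau's trace argument [18].

## IV. Main Result

Define

$$
C^*=\frac{D}{12\pi}\sum_{k=1}^K\frac1{\ell_k^2}.
$$

**Theorem 1.** *Consider the diffusion channel $\mathcal W$ of Section II, and let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Then,*

$$
\frac{D}{12\pi\ell_1^2}\le\liminf_{T\to\infty}\frac{\ln M^*(T,\lambda_1,\lambda_2)}{T(\ln T)^3}\le\limsup_{T\to\infty}\frac{\ln M^*(T,\lambda_1,\lambda_2)}{T(\ln T)^3}\le C^* .
$$

*If $\mathcal W$ is tie-free, then the limit exists and equals $C^*$. That is, $\mathbb C_{DI}(\mathcal W)=C^*$ and the strong converse holds. In particular, for a single transmitter or a single receiver,*

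$$
\mathbb C_{DI}(\mathcal W)=\frac{D}{12\pi\ell_1^2}.
$$

**Theorem 2.** *If $\mathcal W$ is tie-free and $E=E(T)\ge1$ satisfies $E=o(T)$, then*

$$
\ln M^*(T,e^{-E},e^{-E})=(C^*+o(1))\,T\Big(\ln\frac TE\Big)^3 .
$$

*Remark 1.* Suppose that the receivers are spheres with centers $o_r$, and every transmitter has an unobstructed view of the nearest point of each sphere from outside. A tie between two matchings on the same transmitters and receivers forces some $|z_j-o_r|-|z_j-o_{r'}|$, with $r\ne r'$, to take a value fixed by the other transmitters. Hence, almost every such placement is tie-free. As an example, if $d_{11}=d_{22}<\min(d_{12},d_{21})$, then two links have twice the capacity of one, however strong the crosstalk.

*Remark 2.* The tie-free condition cannot simply be dropped. Take two spherical receivers, with no walls and $b=\kappa=0$. Let two transmitters be mirror images in a plane through both centers. The output then depends only on $x_1+x_2$. By the single-transmitter case, the capacity is $D/(12\pi\ell_1^2)<C^*$.

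We prove both theorems together. Throughout, $E\ge1$ and

$$
L=\tfrac12\ln(T/E).
$$

Asymptotic statements in the coding proofs refer to $L\to\infty$, uniformly in $T$ and $E$. Theorem 1 corresponds to a constant $E$. For $\xi\ge0$, let

$$
\Psi(\xi)=\max_{0\le k\le K}\big(k-d^{(k)}\xi\big)=\sum_{k=1}^K(1-\ell_k\xi)^+ ,
$$

where the equality holds because the $\ell_k$ are nondecreasing. Since $\int_0^\infty(1-\ell\sqrt y)^+dy=1/(3\ell^2)$,

$$
\frac{2D}{\pi}\,TL^3\int_0^\infty\Psi(\sqrt y)\,dy=C^*\,T\Big(\ln\frac TE\Big)^3 . \tag{3}
$$

### A. The Transfer Matrix

**Lemma 3.** *For every $\theta\in(0,1)$, there is a constant $C_\theta$ such that*

$$
|H_{rj}(s)|\le C_\theta\exp\big(-\theta d_{rj}\operatorname{Re}\sqrt{s/D}\big),\qquad\operatorname{Re}s\ge0 . \tag{4}
$$

*Furthermore, as $s\to\infty$ along the real axis,*

$$
\ln H_{rj}(s)=-(d_{rj}+o(1))\sqrt{s/D}. \tag{5}
$$

*Proof.* Write $d=d_{rj}$ and $\zeta=\sqrt{s/D}=|\zeta|e^{i\alpha}$, where $|\alpha|\le\pi/4$. Since $H_{rj}$ is continuous and bounded by $1$, it suffices to prove (4) for $\operatorname{Re}s>0$ and large $|\zeta|$. Fix $0<\eta<\min(1,d/3)$ such that the ball $U$ of radius $\eta$ around $z_j$ lies in $\mathcal O$.

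Let $V$ be the space of complex functions in the Sobolev space $W^{1,2}(\mathcal O)$ that vanish on all receivers. Define

$$
Q(u,w)=\int_{\mathcal O}\Big[\nabla u\cdot\nabla\bar w+\zeta^2u\bar w+\frac{(\kappa u-b\cdot\nabla u)\bar w}{D}\Big],\qquad \|w\|_\zeta^2=\int_{\mathcal O}\big(|\nabla w|^2+|\zeta|^2|w|^2\big).
$$

Let $\varphi$ be real and bounded, with weak gradient $|\nabla\varphi|\le\mu:=(1-\eta)|\zeta|\cos\alpha$. The first two terms of the integrand of $Q(e^{-\varphi}w,e^{\varphi}w)$ sum to

$$
|\nabla w|^2+(\zeta^2-|\nabla\varphi|^2)|w|^2+2i\operatorname{Im}(\bar w\,\nabla\varphi\cdot\nabla w).
$$

After multiplication by $e^{-i\alpha}$, the real part is at least

$$
\cos\alpha\,\Big[|\nabla w|^2+(|\zeta|^2-\mu^2)|w|^2-2(1-\eta)|\zeta\sin\alpha|\,|w||\nabla w|\Big]\ge\eta\cos\alpha\,\big(|\nabla w|^2+|\zeta|^2|w|^2\big).
$$

Here, we used $2|\zeta\sin\alpha||w||\nabla w|\le|\nabla w|^2+|\zeta|^2\sin^2\!\alpha\,|w|^2$ and $\mu^2\le(1-\eta)|\zeta|^2\cos^2\alpha$. The terms with $b$ and $\kappa$ contribute at most $C\|w\|_\zeta^2/|\zeta|$ in modulus. Thus, for large $|\zeta|$,

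$$
\operatorname{Re}\big[e^{-i\alpha}Q(e^{-\varphi}w,e^\varphi w)\big]\ge\tfrac\eta2\|w\|_\zeta^2,\qquad w\in V. \tag{6}
$$

Let $\delta(z)$ be the shortest-path distance from $z$ to $\Gamma_r$ within $\mathcal O$, so that $|\nabla\delta|\le1$ almost everywhere. Fix a smooth cutoff $\chi$ on $\overline{\mathcal O}$ that equals $1$ on $\Gamma_r$, is supported in $\{\delta\le\eta\}$, and vanishes near the other boundary components. By (6) with $\varphi=0$ and the Lax–Milgram theorem, there is $u_0\in V$ such that $u=\chi+u_0$ satisfies $Q(u,w)=0$ for all $w\in V$.

By elliptic regularity [19, Ch. 5], $u$ is smooth up to the boundary and solves $D\nabla^2 u+b\cdot\nabla u-\kappa u=su$. It equals $1$ on $\Gamma_r$ and $0$ on the other receivers, and has zero normal derivative on the walls. The interior $W^{2,2}$ estimate and the Sobolev embedding give

$$
|u(z)|\le C(1+|\zeta|^2)\,\|u\|_{L^2(U')} \tag{7}
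$$

whenever $U'\subset\mathcal O$ is a ball of radius $\eta$ around $z$. In particular, $u$ is bounded. By Itô's formula, the process $\exp\big(-st-\int_0^t\kappa(Z_{t'})dt'\big)u(Z_t)$, stopped at absorption, is a bounded martingale. Letting $t\to\infty$ yields $u(z_j)=H_{rj}(s)$.

Now, take $\varphi=\mu\min(\delta,d)$ and $w=e^\varphi u_0$. Since $\varphi\le\mu\eta$ on the support of $\chi$, (6) gives

$$
\tfrac\eta2\|w\|_\zeta^2\le|Q(u_0,e^\varphi w)|=|Q(\chi,e^\varphi w)|\le C|\zeta|e^{\mu\eta}\|w\|_\zeta .
$$

Hence, $\|w\|_{L^2(\mathcal O)}\le Ce^{\mu\eta}$. On $U$, we have $\chi=0$ and $\varphi\ge\mu(d-\eta)$. Therefore, by (7),

$$
|H_{rj}(s)|\le C|\zeta|^2e^{-(1-\eta)(d-2\eta)\operatorname{Re}\zeta}.
$$

As $\operatorname{Re}\zeta\ge|\zeta|/\sqrt2$ and $\eta$ is arbitrarily small, this proves (4) and the upper bound in (5).

For the lower bound, take a nearly shortest path from $z_j$ to $\Gamma_r$, and extend it slightly along the normal, out of $\overline{\mathcal O}$. This gives $\gamma:[0,1]\to\mathbb R^3$ of constant speed $d'\le d+\eta$, which avoids the other boundary components. For $\tau>0$, consider the event

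$$
\mathcal E=\Big\{\sup_{t\le\tau}|Z_t-\gamma(t/\tau)|<\epsilon\Big\}.
$$

For a small fixed $\epsilon>0$, every continuous trajectory from $z_j$ in $\mathcal E$ hits $\Gamma_r$ by time $\tau$ and meets no other boundary component. Let $\mathbb P$ be the law of (1) on $[0,\tau]$, started at $z_j$, without boundaries. Then,

$$
H_{rj}(s)\ge e^{-(s+\sup\kappa)\tau}\,\mathbb P(\mathcal E).
$$

Let $\mathbb Q$ be the law of $\gamma(t/\tau)+\sqrt{2D}B_t$, so that $\mathbb Q(\mathcal E)\to1$ as $\tau\to0$. By the data processing inequality and Girsanov's theorem, the relative entropy satisfies

$$
\mathbb Q(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}-\ln2\le \mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{(d'+\tau\sup|b|)^2}{4D\tau}.
$$

The choice $\tau=d'/(2\sqrt{Ds})$ gives $\ln H_{rj}(s)\ge-(d'+o(1))\sqrt{s/D}$, and (5) follows. ∎

Next, we transfer the lower bound from the real axis to a vertical line. Note that for $\operatorname{Re}s\ge0$,

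$$
\operatorname{Re}\sqrt{s/D}\ge\sqrt{|\operatorname{Im}s|/2D}. \tag{8}
$$

**Lemma 4.** *Consider $k$ transmitters and $k$ receivers between which exactly one $k$-matching has length $d^{(k)}$. Let $F_k(s)$ be the corresponding minor of $H(s)$. Then, as $L\to\infty$,*

$$
U_L(y):=\frac1L\ln\big|F_k(1+2iDL^2y)\big|+d^{(k)}\sqrt{|y|}
$$

*tends to zero in $L^1[-y_0,y_0]$, for every $y_0>0$.*

*Proof.* Expand the determinant. Each term corresponds to a matching of length at least $d^{(k)}$. By (4) and (8),

$$
U_L(y)\le C'_\theta/L+(1-\theta)d^{(k)}\sqrt{|y|}
$$

for every $\theta\in(0,1)$. Let $\nu(dy)=dy/(\pi(1+y^2))$, for which $\int\sqrt{|y|}\,d\nu=\sqrt2$. It follows that $\int U_L^+d\nu\to0$.

On the real axis, (5) shows that the term of the optimal matching dominates all others. Hence,

$$
\ln|F_k(1+2DL^2)|=-(\sqrt2\,d^{(k)}+o(1))L .
$$

The function $s\mapsto F_k(1+2DL^2s)$ is bounded and analytic on the closed right half-plane. The logarithm of the modulus of such a function is at most the Poisson integral of its boundary values [20, Ch. II]. At $s=1$, this reads

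$$
\ln|F_k(1+2DL^2)|\le\int\ln|F_k(1+2iDL^2y)|\,\nu(dy).
$$

Thus, $\int U_L\,d\nu\ge-o(1)$, and $\int|U_L|\,d\nu=2\int U_L^+d\nu-\int U_L\,d\nu\to0$. ∎

### B. Lower Bound (Achievability Proof)

We construct a code with both error probabilities at most $e^{-E}$. Set

$$
A=\min(P_{\rm ave},P_{\max}),\quad n=\lceil TL^{5/2}\rceil,\quad\Delta=\frac Tn,\quad N=qn,\quad\rho=\sqrt E\,L^3,\quad\sigma=\frac{\sqrt T}\rho=\frac{e^L}{L^3}.
$$

#### Codebook construction

*Step 1: A saturated packing.* Divide $[0,T)$ into $n$ slots. Let $\mathbf e_1,\dots,\mathbf e_N$ be the rectangular pulses, where $\mathbf e_\nu$ equals $1$ at one transmitter during one slot $[t_\nu,t_\nu+\Delta)$ and is zero otherwise. Order them so that $t_1\le\dots\le t_N$. For $a\in\mathbb R^N$, put $\mathbf x^a=\sum_\nu a_\nu\mathbf e_\nu$. If $a\in[0,A]^N$, then $\mathbf x^a$ satisfies (2).

Choose a maximal set $\mathcal A\subset[0,A]^N$ such that $\|h*(\mathbf x^a-\mathbf x^{a'})\|_T>\rho$ for all distinct $a,a'\in\mathcal A$. It is finite by compactness. By maximality, the cube is covered by the translates $a+\mathcal Z$, $a\in\mathcal A$, where

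$$
\mathcal Z=\{a\in[-A,A]^N:\|h*\mathbf x^a\|_T\le\rho\}.
$$

Hence, $|\mathcal A|\ge A^N/\operatorname{Vol}(\mathcal Z)$.

*Step 2: The volume of $\mathcal Z$.* The decoder does not see molecules that arrive after time $T$. We handle this by exponential damping, which requires no assumption on the tail of $h$. Define the $\mathbb R^{q+p}$-valued functions

$$
\mathbf f_\nu=(\mathbf e_\nu,\ \sigma\,h*\mathbf e_\nu),\qquad\mathbf g_\nu(t)=e^{-(t-t_\nu)}\mathbf f_\nu(t),
$$

which are supported on $[t_\nu,\infty)$. The $\mathbf g_\nu$ are linearly independent. Let $G$ be their Gram matrix.

Apply the Gram–Schmidt procedure to $\mathbf g_N,\dots,\mathbf g_1$, in this order. We obtain unit vectors $\boldsymbol\psi_\nu$, supported on $[t_\nu,\infty)$, such that $\langle\boldsymbol\psi_\nu,\mathbf g_{\nu'}\rangle=0$ for $\nu'>\nu$ and $\prod_\nu\langle\boldsymbol\psi_\nu,\mathbf g_\nu\rangle=\sqrt{\det G}$. Therefore, the matrix

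$$
\Phi_{\nu\nu'}=\big\langle e^{-(t-t_\nu)}\boldsymbol\psi_\nu,\mathbf f_{\nu'}\big\rangle=e^{t_\nu-t_{\nu'}}\langle\boldsymbol\psi_\nu,\mathbf g_{\nu'}\rangle
$$

is triangular, with $\det\Phi=\sqrt{\det G}$. Applying the Cauchy–Schwarz inequality to each coordinate of $\Phi a$,

$$
|\Phi a|^2\le\int_0^\infty w(t)\big(|\mathbf x^a(t)|^2+\sigma^2|(h*\mathbf x^a)(t)|^2\big)dt,
$$

where, for $\Delta\le\frac12$,

$$
w(t)=\sum_{\nu:\,t_\nu\le t}e^{-2(t-t_\nu)}\le\frac q\Delta\,e^{-2(t-T)^+}.
$$

For $a\in\mathcal Z$, every component of $h*\mathbf x^a$ is bounded by $qA$ in modulus. Hence,

$$
|\Phi a|^2\le\frac q\Delta\Big[qA^2T+\sigma^2\big(\rho^2+pq^2A^2\big)\Big]\le Cn .
$$

A ball of radius $\sqrt{Cn}$ in $\mathbb R^{qn}$ has volume $e^{O(n)}$. Thus, $\operatorname{Vol}(\mathcal Z)\sqrt{\det G}\le e^{O(n)}$, and

$$
\ln|\mathcal A|\ge\tfrac12\ln\det G-O(n). \tag{9}
$$

*Step 3: The determinant.* Let $c_\Delta^2=\int_0^\Delta e^{-2t}dt\ge\Delta/2$ and $u(t)=c_\Delta^{-1}e^{-t}\mathbf 1_{[0,\Delta)}(t)$. The damped pulses $\mathbf u_\nu=c_\Delta^{-1}e^{-(t-t_\nu)}\mathbf e_\nu$ are orthonormal, and each is a shift of $u$ in one coordinate. Let $\mathsf H$ denote convolution with $e^{-t}h(t)$, which is the Fourier multiplier $H_\omega:=H(1+i\omega)$. Then, $\mathbf g_\nu=c_\Delta(\mathbf u_\nu,\sigma\mathsf H\mathbf u_\nu)$, so

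$$
G_{\nu\nu'}=c_\Delta^2\langle\mathbf u_\nu,\mathsf M\mathbf u_{\nu'}\rangle,\qquad\mathsf M=I+\sigma^2\mathsf H^*\mathsf H .
$$

By Jensen's inequality, $\ln\langle\mathbf u,\mathsf M\mathbf u\rangle\ge\langle\mathbf u,(\ln\mathsf M)\mathbf u\rangle$ for every unit vector $\mathbf u$. Sum this over an orthonormal basis of $\operatorname{span}\{\mathbf u_\nu\}$ that diagonalizes the quadratic form of $\mathsf M$. The sum on the right is a trace, so it can be evaluated in the basis $\{\mathbf u_\nu\}$. This gives

$$
\ln\det G\ge N\ln c_\Delta^2+\frac n{2\pi}\int|\hat u(\omega)|^2\ln\det\big(I+\sigma^2H_\omega^*H_\omega\big)\,d\omega . \tag{10}
$$

The first term is $-O(TL^{5/2}\ln L)=o(TL^3)$. The integrand is nonnegative, so we may restrict to $\omega=2DL^2y$ with $|y|\le y_0:=\ell_1^{-2}$. In this range, $|1+i\omega|\Delta\to0$, and hence $|\hat u(\omega)|^2=(1+o(1))\Delta$ uniformly.

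Suppose that $\mathcal W$ is tie-free. Take the minors $F_1,\dots,F_K$ of Lemma 4, and $F_0=1$. By the Cauchy–Binet formula, $\det(I+\sigma^2H_\omega^*H_\omega)$ is the sum of the squared moduli of all minors of $\sigma H_\omega$, including the empty minor. Thus,

$$
\frac1{2L}\ln\det\big(I+\sigma^2H_\omega^*H_\omega\big)\ge\max_{0\le k\le K}\frac{k\ln\sigma+\ln|F_k(1+2iDL^2y)|}{L}.
$$

Since $(\ln\sigma)/L\to1$, Lemma 4 shows that the right-hand side tends to $\Psi(\sqrt{|y|})$ in $L^1[-y_0,y_0]$. This limit vanishes for $|y|\ge y_0$. By (9) and (10),

$$
\ln|\mathcal A|\ge\frac{2D}\pi\,TL^3\Big(\int_0^\infty\Psi(\sqrt y)\,dy-o(1)\Big). \tag{11}
$$

If $\mathcal W$ is not tie-free, we use only $k\in\{0,1\}$. Then, (11) holds with $\Psi(\xi)$ replaced by $(1-\ell_1\xi)^+$.

*Step 4: Expurgation.* Let $\mathcal V_0=\{\lambda\mathbf 1+h*\mathbf x^a:a\in\mathcal A\}$. These intensities have components in $[0,\bar v]$, where $\bar v=\lambda+qA$. Their pairwise distances lie in $(\rho,2^J\rho]$, where

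$$
J=\big\lceil\log_2(\bar v\sqrt{pT}/\rho)\big\rceil=O(L).
$$

Put $\rho_l=2^l\rho$ and $S=\lceil L^2\rceil$. For $l=1,\dots,J$, we construct $\mathcal V_l\subset\mathcal V_{l-1}$ and centers $\mathbf c_l(\mathbf v)\in\mathcal V_0$, such that for all $\mathbf v,\mathbf v'\in\mathcal V_l$:

1. $\|\mathbf v-\mathbf c_l(\mathbf v)\|_T<S\rho_l$.
2. If $\|\mathbf v-\mathbf v'\|_T\le\rho_l$, then $\mathbf c_l(\mathbf v)=\mathbf c_l(\mathbf v')$.
3. The numbers $\|\mathbf v-\mathbf c_l(\mathbf v)\|_T^2$ and $\|\mathbf v'-\mathbf c_l(\mathbf v')\|_T^2$ differ by at most $\rho_l^2/8$.

Pick an unprocessed point $\mathbf c\in\mathcal V_{l-1}$. Let $n_k$ be the number of unprocessed points at distance at most $k\rho_l$ from $\mathbf c$. Since $n_0=1$ and $n_S\le|\mathcal V_0|$, there is $0\le k<S$ with $n_{k+1}\le|\mathcal V_0|^{1/S}n_k$. Keep the $n_k$ inner points, with center $\mathbf c$. Discard the next $n_{k+1}-n_k$ points, and mark all $n_{k+1}$ as processed.

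Repeat until every point is processed. At least a fraction $|\mathcal V_0|^{-1/S}$ is kept. Points kept in different rounds are more than $\rho_l$ apart, so Properties 1 and 2 hold. For Property 3, split $[0,S^2\rho_l^2)$ into $8S^2$ equal intervals, and keep the points whose squared distance from their center lies in the most populated one.

The codebook consists of the inputs that produce $\mathcal V_J$. Its size $M$ satisfies

$$
\ln M\ge\Big(1-\frac JS\Big)\ln|\mathcal A|-J\ln(8S^2)=(1-o(1))\ln|\mathcal A| . \tag{12}
$$

#### Encoding

To send the message $m$, release molecules according to the $m$th codeword. Let $\mathbf v_m\in\mathcal V_J$ be the resulting intensity.

#### Decoding

For $\mathbf f:[0,T]\to\mathbb R^p$, let $\mathbf Y(\mathbf f)=\sum_r\int f_r\,dY_r$, which is a weighted count of the arrivals. Put $\mathbf f_{m,l}=\mathbf v_m-\mathbf c_l(\mathbf v_m)$, and

$$
\mathcal D_m=\Big\{\mathbf Y(\mathbf f_{m,l})\ge\langle\mathbf v_m,\mathbf f_{m,l}\rangle_T-\frac{\rho_l^2}{32}\ \text{ for all } l=1,\dots,J\Big\}.
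$$

#### Error analysis

Let $\mathbf f=\mathbf f_{m,l}$, and suppose that the true intensity is $\mathbf v\in\mathcal V_J$. We have $|f_r(t)|\le\bar v$, and $e^x-1-x\le x^2$ for $|x|\le1$. By Campbell's formula [4] and Property 1, for $|\tau|\le1/\bar v$,

$$
\ln\mathbb E\,e^{\tau(\mathbf Y(\mathbf f)-\langle\mathbf v,\mathbf f\rangle_T)}=\sum_r\int_0^T(e^{\tau f_r}-1-\tau f_r)\,v_r\,dt\le\tau^2\bar vS^2\rho_l^2 .
$$

Chernoff's bound with $\tau=\pm1/(64\bar vS^2)$ gives, for either sign,

$$
\Pr\Big(\pm\big[\mathbf Y(\mathbf f)-\langle\mathbf v,\mathbf f\rangle_T\big]\ge\frac{\rho_l^2}{32}\Big)\le\exp\Big(-\frac{\rho_l^2}{4096\,\bar vS^2}\Big)\le e^{-cEL^2}. \tag{13}
$$

For the type I error, the union bound yields $P_{e,1}(m)\le Je^{-cEL^2}\le e^{-E}$ for large $L$.

For the type II error, let $m'\ne m$ be sent. Choose $l$ such that $\rho_l/2<\|\mathbf v_{m'}-\mathbf v_m\|_T\le\rho_l$. By Property 2, the two intensities have a common center $\mathbf c$ at level $l$. By Property 3,

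$$
2\langle\mathbf v_{m'}-\mathbf v_m,\mathbf f_{m,l}\rangle_T=\|\mathbf v_{m'}-\mathbf c\|_T^2-\|\mathbf v_m-\mathbf c\|_T^2-\|\mathbf v_{m'}-\mathbf v_m\|_T^2\le-\frac{\rho_l^2}8 .
$$

Hence, $\mathcal D_m$ can only occur if $\mathbf Y(\mathbf f_{m,l})$ exceeds its mean by at least $\rho_l^2/32$. By (13), $P_{e,2}(m',m)\le e^{-E}$.

Equations (3), (11), and (12) now give the lower bound in Theorem 2. Taking a constant $E\ge1$ with $e^{-E}\le\min(\lambda_1,\lambda_2)$ gives both lower bounds in Theorem 1. ∎

### C. Upper Bound (Converse Proof)

The converse uses neither the peak constraint nor the tie-free condition. We first show that the received intensities are separated.

**Lemma 5.** *Let $\epsilon=\lambda_1+\lambda_2<1$. The intensities of two distinct messages in an $(M,T,\lambda_1,\lambda_2)$ DI code satisfy*

$$
\|\mathbf v-\mathbf v'\|_T^2\ge4\lambda\ln\frac1{\epsilon(2-\epsilon)} .
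$$

*Proof.* The Bhattacharyya coefficient of the two Poisson laws is

$$
F=\exp\Big(-\frac12\sum_r\big\|\sqrt{v_r}-\sqrt{v'_r}\big\|_T^2\Big)\ge\exp\Big(-\frac{\|\mathbf v-\mathbf v'\|_T^2}{8\lambda}\Big),
$$

since $v_r,v'_r\ge\lambda$. Their total variation distance is at least $1-\epsilon$ and at most $\sqrt{1-F^2}$. Hence, $F^2\le\epsilon(2-\epsilon)$. ∎

For Theorem 1, set $E=1$. For Theorem 2, we have $\epsilon=2e^{-E}\le2/e$. In both cases, Lemma 5 gives

$$
\|\mathbf v-\mathbf v'\|_T\ge5c_0\sqrt E , \tag{14}
$$

with $c_0>0$ independent of $T$ and $E$. Thus, $M$ is at most the size of any $2c_0\sqrt E$-net of the admissible intensities.

We build such a net one frequency band at a time. Let $\mathsf P$ denote multiplication by $\mathbf 1_{[0,T]}$. For a band $\mathcal B=\{\omega_0\le|\omega|<\omega_1\}$ of measure $|\mathcal B|$, let $\Pi$ be the orthogonal projection of real $L^2(\mathbb R)$ onto the functions with spectrum in $\mathcal B$.

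**Lemma 6.** *Let $T|\mathcal B|\ge1$ and $\delta>0$. The image of the unit ball under either $\Pi\mathsf P$ or $\mathsf P\Pi$ contains a $\delta$-net of itself whose logarithmic size is at most*

$$
\frac{T|\mathcal B|}{4\pi}\ln\Big(1+\frac{36}{\delta^2}\Big)+\frac{18}{\delta^2}\big(3+2\ln(T|\mathcal B|)\big).
$$

*Proof.* Both images are ellipsoids with semi-axes $\sqrt{\mu_k}$, where $\mu_k\in[0,1]$ are the eigenvalues of $\mathsf P\Pi\mathsf P$. Removing the semi-axes of length at most $\delta/2$ moves each point by at most $\delta/2$. The remaining finite-dimensional ellipsoid $\mathcal E$ contains the ball of radius $\delta/2$ in its span.

Take a maximal $\delta/2$-separated subset of $\mathcal E$, which is a $\delta$-net of the image. The balls of radius $\delta/4$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes, the logarithm of its size is at most $\frac12\sum_k\ln(1+x\mu_k)$, where $x=36/\delta^2$. For $\mu\in[0,1]$,

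$$
\ln(1+x\mu)=\mu\ln(1+x\mu)+(1-\mu)\ln(1+x\mu)\le\mu\ln(1+x)+x\mu(1-\mu).
$$

The projection $\Pi$ is convolution with $g(t)=(\sin\omega_1t-\sin\omega_0t)/(\pi t)$, and $|g(t)|\le\min(|\mathcal B|,1/|t|)$. The Hilbert–Schmidt norms of $\Pi\mathsf P$ and $\mathsf P\Pi\mathsf P$ give

$$
\sum_k\mu_k=T\!\int g^2=\frac{T|\mathcal B|}{2\pi},\qquad\sum_k\mu_k(1-\mu_k)=\int g(t)^2\min(|t|,T)\,dt\le3+2\ln(T|\mathcal B|).
$$

The lemma follows. ∎

We will have $|\mathcal B|=\Theta(L^2)$ and $\delta=ce^{-\gamma L}$, with $0\le\gamma\le1$. Since $e\le e^{2L}\le T$ and $(\ln t)/t$ decreases for $t\ge e$, we have $e^{2L}\ln T\le2LT$. The bound of Lemma 6 is then at most

$$
\frac{T|\mathcal B|}{2\pi}\,\gamma L+O(TL^2). \tag{15}
$$

*Step 1: Reduction to inputs of bounded energy.* Let $X_j(t)=\int_0^tx_j$ on $[0,T]$, and $X_j=0$ elsewhere. Integration by parts gives $\mathbf v=\lambda\mathbf 1+\mathsf G\mathbf X$ on $[0,T]$, where $\mathsf G$ is the Fourier multiplier $i\omega H(i\omega)$.

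The monotone functions from $[0,1]$ to $[0,1]$ have a $\delta$-net in $L^2$ of size at most $e^{C/\delta}$ [21, Th. 2.7.5]. Each $X_j$ is monotone on $[0,T]$, with values in $[0,P_{\rm ave}T]$. Rescaling with $\delta=1/(P_{\rm ave}T)$, these functions have a $\sqrt T$-net in $L^2[0,T]$ of size $e^{O(T)}$. By linearity, at a cost of a factor $e^{O(T)}$, it suffices to find a $2c_0\sqrt E$-net of

$$
\big\{\mathsf P\mathsf G\mathbf f:\ f_j=\mathsf Pf_j\text{ and }\|f_j\|\le\sqrt T\text{ for all }j\big\}.
$$

*Step 2: Frequency bands.* Fix $\theta\in(0,1)$ and an integer $J\ge1$. Define $\xi=\xi(\omega)\ge0$ by $|\omega|=2DL^2\xi^2/\theta^2$. Applying (4) with a parameter between $\theta$ and $1$,

$$
|\omega H_{rj}(i\omega)|\le Ce^{-Ld_{rj}\xi}. \tag{16}
$$

Let $\xi_l=2l/(J\ell_1)$. For $l=0,\dots,J-1$, consider the band $\mathcal B_l=\{\xi_l\le\xi(\omega)<\xi_{l+1}\}$, with projection $\Pi_l$ and measure

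$$
|\mathcal B_l|=4DL^2\theta^{-2}(\xi_{l+1}^2-\xi_l^2).
$$

By (16), the frequencies outside these bands contribute a norm of at most $C\sqrt Te^{-2L}\le c_0\sqrt E$ to $\mathsf G\mathbf f$, for large $L$. It remains to describe each $\mathsf P\mathsf G\Pi_l\mathbf f$ to within $c_0\sqrt E/J$.

*Step 3: A cut for each band.* We use Egerváry's theorem [22, Th. 17.1]. For nonnegative weights $w_{rj}$, the maximum weight of a matching equals the minimum of $\sum_r\alpha_r+\sum_j\beta_j$ over all $\alpha_r,\beta_j\ge0$ with $\alpha_r+\beta_j\ge w_{rj}$.

For $w_{rj}=(1-d_{rj}\xi_l)^+$, the maximum weight is $\Psi(\xi_l)$. As the weights are at most $1$, there are $\alpha_r,\beta_j\in[0,1]$ such that

$$
\alpha_r+\beta_j\ge1-d_{rj}\xi_l,\qquad\sum_r\alpha_r+\sum_j\beta_j=\Psi(\xi_l). \tag{17}
$$

First, we quantize at the transmitters. Since $\Pi_lf_j=\Pi_l\mathsf Pf_j$, Lemma 6 with $\delta=e^{-\beta_jL}$, scaled by $\sqrt T$, provides a net point $\tilde f_j$. The remainder $e_j=\Pi_lf_j-\tilde f_j$ has spectrum in $\mathcal B_l$ and norm at most $\sqrt Te^{-\beta_jL}$.

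Next, we quantize the effect of the remainders at the receivers. The function $(\mathsf G\mathbf e)_r$ has spectrum in $\mathcal B_l$. By (16) and (17),

$$
\|(\mathsf G\mathbf e)_r\|\le C\sqrt T\sum_je^{-L(d_{rj}\xi_l+\beta_j)}\le Cq\sqrt E\,e^{\alpha_rL}.
$$

Thus, $\mathsf P(\mathsf G\mathbf e)_r$ lies in the image under $\mathsf P\Pi_l$ of the ball of this radius. Lemma 6, with $\delta=ce^{-\alpha_rL}$ and a small constant $c$, describes it to within $c_0\sqrt E/(J\sqrt p)$.

Since $\mathsf P\mathsf G\Pi_l\mathbf f=\mathsf P\mathsf G\tilde{\mathbf f}+\mathsf P\mathsf G\mathbf e$, these $p+q$ net points determine $\mathsf P\mathsf G\Pi_l\mathbf f$ to within $c_0\sqrt E/J$. By (15) and (17), the logarithm of the number of choices is at most

$$
\frac{T|\mathcal B_l|}{2\pi}\,L\,\Psi(\xi_l)+O(TL^2).
$$

*Step 4: Summing over the bands.* By (14) and Steps 1–3,

$$
\ln M\le\frac{2D}{\pi\theta^2}\,TL^3\sum_{l=0}^{J-1}\Psi(\xi_l)\,(\xi_{l+1}^2-\xi_l^2)+O(TL^2).
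$$

Divide by $TL^3$ and let $L\to\infty$. Then, let $J\to\infty$ and $\theta\to1$. The sum tends to $\int_0^\infty\Psi(\sqrt y)\,dy$, so (3) gives

$$
\ln M\le(C^*+o(1))\,T\Big(\ln\frac TE\Big)^3 .
$$

Theorems 1 and 2 follow. ∎

## V. Summary and Discussion

We have shown that the DI code size of the continuous-time diffusion channel, with Poisson release and positive dark current, scales as $e^{RT(\ln T)^3}$. For a single link, and for every tie-free array, the capacity is $\frac D{12\pi}\sum_k\ell_k^{-2}$. Halving the distance of a single link multiplies the capacity by four, whereas increasing the power by a fixed factor leaves it unchanged. By Theorem 2, requiring error probabilities $e^{-T^a}$, with $0<a<1$, reduces the optimal rate by the factor $(1-a)^3$.

The scale differs from that of [2] because the symbol rate may grow. Suppose that $P_{\max}<\infty$ and the codewords are constant on each of $n$ fixed slots. Rounding the amplitudes to multiples of $1/T$ changes the received intensity by $O(T^{-1/2})$ in norm. By Lemma 5, $\ln M=O(n\ln T)$. A positive rate in our scale therefore needs at least of order $(\ln T)^2$ slots per unit time.

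The Poisson release is also essential. Suppose instead that a codeword lists the exact release times of at most $P_{\rm ave}T$ molecules per transmitter. Since $h$ has a bounded derivative, rounding a release time to a multiple of $T^{-3}$ changes the output law by $O(T^{-2})$ in total variation. Rounding all of them changes it by $O(1/T)$. For large $T$, distinct messages must then have distinct rounded lists, and $\ln M=O(T\ln T)$. Hence, with deterministic encoding, the noisy outlet considered in [2] identifies far more messages than a transmitter that controls every molecule.

Our results are asymptotic. The codes are not explicit, and they rely on exact knowledge of the channel and on fine control of the release intensity. The capacity for zero dark current remains open, as does the exact capacity of general arrays with ties.
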